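# Instance-Optimal Clustering of Senders in Multi-layer Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sending clusters of a sparse multi-layer directed network are commonly estimated from a sum of Gram matrices. We determine when they can be recovered if nothing is assumed about the receivers or the layers, apart from bounded expected in-degrees. For every instance, an explicit index decides whether exact recovery is possible, up to a constant factor in the edge density. The lower bound applies even to an oracle that knows all edge probabilities up to the order of the receiver–layer pairs. With at most five sending clusters, one polynomial-time algorithm, built from reweighted Gram matrices, attains this threshold on every instance. With $K\ge6$ clusters and $n$ nodes this is impossible, assuming that noisy XOR is hard. The worst-case price of polynomial time is then a factor $n^{1/2-1/\lfloor K/2\rfloor+o(1)}$ in density. We also show that heterogeneous receivers change the required mean degree per layer from $L^{-1/2}$ to $L^{-1/3}$, up to logarithms, where $L$ is the number of layers.

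*Keywords:* Multi-layer directed networks, Gram matrices, Instance optimality, Statistical–computational gaps

## 1 Introduction

A multi-layer directed network records several asymmetric relations on one set of nodes, such as the exports of different products between countries. Two nodes are equivalent senders if they link to each receiver, in each layer, with the same probability. Finding the classes of equivalent senders is one half of the co-clustering problem of Rohe, Qin and Yu (2016). The other half follows by transposition.

Su, Guo, Chang and Yang (2023) studied this problem for $L$ layers with edge probabilities at most $\rho=O(1/n)$. Building on Lei and Lin (2023), they applied spectral clustering to the debiased matrix $\sum_lA_lA_l^T$. They bounded its error when $L^{1/2}n\rho\gtrsim\log(L+n)$, allowing rank-deficient block matrices. The same square-root rate governs unbalanced bipartite block models (Feldman, Perkins and Vempala, 2015; Florescu and Perkins, 2016; Ndaoud, Sigalla and Tsybakov, 2022; Braun and Tyagi, 2022). Lei, Zhang and Zhu (2024) gave evidence that it is computationally optimal in a symmetric two-block multi-layer model.

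Two questions remain. First, these guarantees measure the noise by the largest edge probability. Receivers and layers can differ in activity by orders of magnitude, and the informative ones need not be the most active. What condition is necessary and sufficient for a given network?

Second, Gram matrices are used because squares cannot cancel across layers. This shows that second-order statistics identify the clusters. It does not show that they use the data efficiently. Can they always reach the statistical limit?

The first contribution of this paper answers the first question. We define an index $s(P)$ of the matrix $P$ of edge probabilities, with $s(tP)=t\,s(P)$. Exact recovery is possible if $s(P)\ge C$ and impossible if $s(P)\le c$. No receiver clusters, rank condition or eigenvalue condition are needed.

The second contribution is that the answer to the second question depends on the number $K$ of sending clusters. For $K\le5$, recursively reweighted Gram matrices reach the threshold in polynomial time on every instance. For $K\ge6$, polynomial time suffices if $s(P)\ge n^{1/2-1/\lfloor K/2\rfloor+\varepsilon}$, and a reduction from noisy XOR shows that this exponent cannot be lowered.

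Section 2 introduces the model and the inequality that singles out the number five. Section 3 gives the algorithm and the main theorems. Section 4 works out examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 The multi-layer sender model and its algebraic properties

*Notes and notation.* We write $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Euclidean or spectral, Frobenius and entrywise maximum norms. For a tensor $Y$ of order $q$, let $\|Y\|_\pm$ be the maximum of $\langle Y,x_1\otimes\dots\otimes x_q\rangle$ over sign vectors. Positive constants $c,C$ depend only on the constant $c_0$ below and may change from line to line. Throughout, $n$ is large in terms of $c_0$, and of $\varepsilon$ where it appears. We set
$$r=\max\{2,\lfloor K/2\rfloor\}.$$

### 2.1 The multi-layer sender model

Place the adjacency matrices side by side as $A=[A_1,\dots,A_L]\in\{0,1\}^{n\times M}$, where $M=nL$. A column is a pair consisting of a receiver and a layer. Node $i$ has a sending label $g_i\in[K]$, with $K\geq2$. The entries are independent, with
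$$A_{ij}\sim\mathrm{Bernoulli}(p_{g_ij}).$$
We call $P=(p_{aj})\in[0,1]^{K\times M}$ the *instance*. Except that we allow loops, the multi-layer co-block model is the special case in which $p_{aj}$ depends on $j$ only through its layer and a receiving label.

**Assumption 1.** For a constant $c_0\ge2K$, every cluster has at least $n/c_0$ nodes, all $p_{aj}\le c_0/n$, and $M\le n^{c_0}$.

The second condition is the sparse regime of Su et al. (2023).

Since the columns have no assumed structure, their order should carry no information. For an estimator $\hat g$, define
$$\mathrm{suc}(\hat g,P)=\min_{P',\,g}\ \mathbb P_{P',g}\big(\hat g=g\text{ up to renaming the clusters}\big),$$
where $P'$ ranges over column permutations of $P$ and $g$ over labelings allowed by Assumption 1. An *oracle* is an estimator that may depend on $P$ and use unlimited time. Permuting columns does not affect any method based on $\sum_lA_lA_l^T=AA^T$.

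### 2.2 Algebraic properties

For a word of labels, put
$$m(a_1,\dots,a_k)=\sum_{j=1}^Mp_{a_1j}\cdots p_{a_kj}.$$
This is the expected number of common children, over all layers, of $k$ distinct senders with these labels. Define
$$\Lambda_k(a,a')=\frac{n^{k-1}}{k!}\max_{\mathbf b\in[K]^{k-1}}\Big(\sqrt{m(a,\mathbf b)}-\sqrt{m(a',\mathbf b)}\Big)^2,$$
$$s(P)=\min_{a\ne a'}\ \max_{k\ge1}\Big(\frac{\Lambda_k(a,a')}{\log n}\Big)^{1/k}.\tag{1}$$
The term $k=1$ compares out-degrees, and $k=2$ compares rows of the population Gram matrix. Clearly $s(tP)=t\,s(P)$.

Since $\Lambda_k\le Mc_0^k/k!$, the maximum in (1) is attained. If $s(P)\ge1$, it is attained at some $k\le k_*$, where $k_*=O(\log n/\log\log n)$ is the largest $k$ with $k!\le Mc_0^k$.

Any fixed order $k$ can be the decisive one (Example 3). The next lemma says that, given a coarse partition of the clusters, the signal nevertheless appears in an interaction of order at most $r$.

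**Lemma 1.** *Let $G_1,\dots,G_k$ be blocks of a partition of $[K]$, with repetitions allowed. Let $\nu_t$ be a distribution on $G_t$ with all masses at least $1/(2c_0)$, and put $\bar p_{tj}=\sum_a\nu_t(a)p_{aj}$. For $I\subseteq[k]$ and $a_t\in G_t$, define*
$$m_I\big((a_t)_{t\in I}\big)=\sum_j\prod_{t\in I}(p_{a_tj}-\bar p_{tj})\prod_{t\notin I}\bar p_{tj}.$$
*Let $\Omega$ be the difference between the largest and smallest values of $m$ on $G_1\times\dots\times G_k$. Then some $I$ with $1\le|I|\le r$ satisfies*
$$\|m_I\|_{\max}\ge\frac{\Omega}{8K^2(4c_0)^k}.$$

**Remark 1.** An interaction that involves one block twice is dominated by a weighted sum of squares, which a Gram matrix detects. Any other nonzero interaction involves distinct blocks with at least two clusters each. Three such blocks require six clusters.

## 3 Recursive Gram splitting and its optimality

### 3.1 Recursive Gram splitting

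The algorithm keeps a partition of the nodes into *groups* and splits one group at a time. It weights each column by the numbers of edges that the column receives from the current groups.

First, order the nodes at random and cut them into $K+1$ *batches* of nearly equal size. Assign each column independently and uniformly to one of $R_0=R+K$ *folds*. Of these, $K$ are training folds and $R$ are scoring folds, where $R$ is the least odd integer above a large constant times $\log n$.

Fix a batch, called the reference batch, and $k\le k_*$. Cut from it $k$ disjoint consecutive *colour classes* of size $N=\lfloor n/((K+1)k)\rfloor$. A *frame* is a sequence $(V_1,\dots,V_k)$ in which $V_t$ is the intersection of a group $G_t$ with a colour class. Each colour class is used once, and groups may repeat.

Put $d_j(V)=\sum_{i\in V}A_{ij}$ and $\xi_j=\prod_{t\le k}d_j(V_t)$. For a fold $J$ and $q\le\min(k,r)$, define
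$$Y^J(i_1,\dots,i_q)=\sum_{j\in J}A_{i_1j}\cdots A_{i_qj}\prod_{t>q}d_j(V_t).\tag{2}$$
For $q=1$ this is a weighted degree. For $q=2$ it is an off-diagonal block of a weighted Gram matrix. These are the only cases when $K\le5$.

To *centre* a tensor on $V_1\times\dots\times V_q$ is to subtract its average over the first index. The noise level is estimated by
$$\hat D=2+2(2c_0)^kN^{-1}\operatorname*{median}_{J\text{ scoring}}\sum_{j\in J}\xi_j .$$

**Algorithm 1: Recursive Gram splitting (RGS).** The input is $A$, $K$ and $c_0$.

Make one run for each pair of batches. A run starts with a single group and uses each of the other $K-1$ batches in turn as the reference batch. For each reference batch, try every $k\le k_*$, every frame, every $q\le\min(k,r)$ and every power of two $\tau\in[1,n^{c_0}]$, as follows.

1. *Direction.* From the first training fold, delete the columns with $\xi_j>\tau$. Form (2) on $V_1\times\dots\times V_q$ and centre it. Find sign vectors $x_1,\dots,x_q$ that attain its norm $\|\cdot\|_\pm$ within a constant factor. This is trivial for $q=1$. Use the Alon–Naor algorithm (Lemma 6) for $q=2$, and exhaustive search for $q\ge3$.
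2. *Scores.* For each $i\in G_1$ outside the reference batch, let $y_i$ be the median over scoring folds of $\langle Y^J(i,\cdot),x_2\otimes\dots\otimes x_q\rangle$.
3. *Split.* If the sorted scores have a gap larger than $8e^{c_0/2}\hat D^{1/2}$, split $G_1$ at that gap. Discard the reference batch and pass to the next one.

If no trial gives a gap, declare failure. Otherwise each run partitions its two batches into $K$ groups. Two nodes are put in the same cluster if a run retaining both puts them in the same group.

A variant, *fast RGS*, replaces the exhaustive search for $q\ge3$. For $t=1,\dots,q-2$, take the centred tensors of two unused training folds and contract them with $x_1,\dots,x_{t-1}$. Unfold them into matrices $Y,Y'$ with rows indexed by $V_t$. Let $x_t$ be the left vector returned by Alon–Naor on $YY'^T$. Finally, contract the centred tensor of one more training fold with $x_1,\dots,x_{q-2}$, and apply Alon–Naor to obtain $x_{q-1},x_q$.

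There are at most $K^kk!\le n^C$ frames of each length. Hence fast RGS runs in polynomial time for each fixed $K$. For $K\le5$ it coincides with RGS.

### 3.2 Optimality

**Theorem 1.** *Under Assumption 1, if $s(P)\ge C$, then $\mathrm{suc}(\mathrm{RGS},P)\ge1-n^{-2}$.*

**Theorem 2.** *Under Assumption 1, if $s(P)\le c$, then every oracle has $\mathrm{suc}(\hat g,P)=o(1)$, uniformly in $P$ and $\hat g$.*

Since $s$ is homogeneous, the two theorems combine as follows.

**Corollary 1.** *Let $P$ satisfy Assumption 1. If some oracle has success probability at least $1/2$ on the sparser instance $P/C$, then RGS has success probability at least $1-n^{-2}$ on $P$. For $K\le5$, RGS runs in polynomial time.*

For larger $K$ we use the partite search form of the usual conjecture on noisy XOR. Evidence for that conjecture includes lower bounds for statistical algorithms (Feldman, Perkins and Vempala, 2018) and for sum-of-squares refutation (Kothari, Mori, O'Donnell and Witmer, 2017).

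**Assumption 2 (noisy $r$-XOR, $r\ge3$).** Take $r$ blocks of $N$ independent uniform signs. A clause names one uniformly random variable from each block and gives their product, flipped with probability $1/4$. For every $\varepsilon>0$, no randomized polynomial-time algorithm given $N^{r/2-\varepsilon}$ independent clauses recovers every block up to sign with probability at least $1/4$ for all large $N$.

**Theorem 3.** *Let $K\ge6$ and $\varepsilon>0$.*

*(a) Under Assumption 1, if $s(P)\ge n^{1/2-1/r+\varepsilon}$, then fast RGS has success probability at least $1-n^{-2}$.*

*(b) Suppose Assumption 2 holds and $c_0$ is large in terms of $K$. There are instances $P_n$, for $n$ divisible by $K$, that satisfy Assumption 1 and $s(P_n)\ge n^{1/2-1/r-\varepsilon}$, such that no polynomial-time estimator has $\mathrm{suc}(\hat g,P_n)\ge1/2$ for all large such $n$.*

**Remark 2.** The worst-case price of polynomial time is therefore a constant for $K\le5$, about $n^{1/6}$ for $K=6,7$, and about $n^{1/4}$ for $K=8,9$. Only Theorem 3(b) relies on a conjecture.

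### 3.3 Discussion

Several ingredients come from earlier work. Comparison with a symmetric oracle is the competitive framework of Acharya et al. (2012). That moments control what can be learned from unlabelled rare symbols is an idea of Valiant (2011), which Lemma 5 adapts. Hiding light symbols behind heavy ones goes back to Batu et al. (2013). Kumar, Pote and Scarlett (2025) study worst-case sample sizes for clustering distributions into two groups.

The supports of the columns form a non-uniform hypergraph with block structure; see Dumitriu and Wang (2023) for exact recovery in such models. Kunisky (2024) relates hardness to the lowest order of an informative marginal. Using earlier discoveries to expose later ones resembles the staircase mechanism of Abbe, Boix-Adserà and Misiakiewicz (2023). Fast RGS uses the unfolding idea of Feldman et al. (2015) and Montanari and Sun (2018). Truncation and medians of means are standard. What is specific to sender models is Lemma 1, which bounds the relevant order uniformly over instances, together with the construction showing that this bound is attained.

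Theorem 2 concerns procedures that treat the columns as unordered. If receiving clusters are known to be shared by all layers, exponential-time procedures can exploit them and do better (Lei et al., 2024).

## 4 Examples

Let $p_a$ be row $a$ of $P$. We have
$$\|p_a-p_{a'}\|_2^2=[m(a,a)-m(a',a)]-[m(a,a')-m(a',a')].$$
One of the brackets is at least half of the left side in absolute value. Hence
$$\Lambda_2(a,a')\ge\frac{n\|p_a-p_{a'}\|_2^4}{32\max(\|p_a\|_2^2,\|p_{a'}\|_2^2)}.\tag{3}$$
Assumption 1 is in force in all three examples.

**Example 1 (comparable probabilities).** Suppose $p_{aj}\le\rho$ and $\|p_a-p_{a'}\|_2^2\ge cM\rho^2$ for $a\neq a'$. By (3), exact recovery holds once $L^{1/2}n\rho\ge C\sqrt{\log n}$. This is the known bipartite rate, here with no condition on ranks or receivers.

**Example 2 (a cube-root law).** Let $K=2$ and $2/M\le d\le1/2$. Consider all instances with
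$$\sum_jp_{aj}\le dL\quad(a=1,2),\qquad\sum_j|p_{1j}-p_{2j}|\ge dL/2.$$
Thus $d$ bounds the mean out-degree per layer, and the two profiles are well separated. The threshold for this class is
$$d\asymp(\log n/L)^{1/3}.$$

For sufficiency, $\|p_1-p_2\|_2^2\ge d^2L/(4n)$ and $\|p_a\|_2^2\le c_0dL/n$. So (3) gives $\Lambda_2\ge cd^3L$, and Theorem 1 applies.

For necessity, take $\lfloor M/4\rfloor$ columns $(2d/n,0)$, equally many columns $(0,2d/n)$, and $\lfloor dM/2\rfloor$ columns $(1/n,1/n)$. Let the rest be zero. Then $\Lambda_1=0$. For $k\ge2$, the moments being compared are at least $dMn^{-k}/4$ and differ by at most $M(2d/n)^k$. Therefore $\Lambda_k\le16d^3L/k!$, and Theorem 2 applies when $d^3L/\log n$ is small.

**Example 3 (every order occurs).** Fix $k\ge3$ and let $K=2$. Take $\lceil Cn\log n\rceil$ columns of each of the forms $(2/n,0)$ and $(0,2/n)$. Add $n^k$ columns with both entries $n^{-2+1/k}$. Then $\Lambda_{k'}=O(n^{-1+1/k}\log^2n)$ for all $k'<k$, while $\Lambda_k$ is a large multiple of $\log n$. The signal-to-noise ratio $\Lambda_2$ of the unweighted Gram matrix tends to zero, yet RGS recovers the clusters exactly.

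## 5 Conclusion

In the sparse regime, the index (1) determines the exact recovery threshold of every instance up to a constant factor. Reweighted Gram matrices attain it for up to five sending clusters. Under the noisy XOR conjecture, no efficient method does so for six.

Several questions are left open. We have not determined the optimal error rate below the exact recovery threshold, or treated unbounded expected in-degrees. The hard instances use a large polynomial number of layers, and a reduction with few layers would be of interest. Finally, the constants in RGS are chosen for the proof, and its practical performance has not been studied.

## Appendix

Appendix A contains the technical lemmas, Appendix B the main proofs, and Appendix C the auxiliary results.

### A Technical lemmas

Let $m^J$ denote $m$ with the sum restricted to a fold $J$. With probability $1-n^{-\omega(1)}$, the random batches and folds have the following two properties.

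(i) Each colour class contains at least $N/(2c_0)$ nodes of every cluster.

(ii) For each fold $J$ and each word $\mathbf a$ of length $k\le k_*$,
$$N^{k-1}\big|m^J(\mathbf a)-m(\mathbf a)/R_0\big|\le n^{-1/3}\big(1+N^{k-1}m(\mathbf a)/R_0\big)^{1/2}.$$

Property (i) follows from Hoeffding's inequality for sampling without replacement. Property (ii) follows from Bernstein's inequality, since one column contributes at most $N^{k-1}(c_0/n)^k\le C/n$. We condition on batches and folds with these properties.

In Lemmas 2–4, fix $q$ and a frame whose groups are unions of clusters. Identify each group with a subset of $[K]$. Put
$$m^*=\max_{G_1\times\dots\times G_k}m,\qquad D=1+N^{k-1}m^*/R_0,$$
$$\bar Y(i_1,\dots,i_q)=R_0^{-1}\sum_{i_{q+1}\in V_{q+1},\dots,i_k\in V_k}m(g_{i_1},\dots,g_{i_k}).$$
Let $\Delta$ be the centred version of $\bar Y$, and set
$$\gamma=N^{q-1}\|\Delta\|_{\max}/\sqrt D.$$
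Note that $\gamma^2\le D$. By (ii), $N^{k-1}m^J\le2D$ on $G_1\times\dots\times G_k$, and
$$N^{q-1}\|\mathbb EY^J-\bar Y\|_{\max}\le n^{-1/3}\sqrt D.\tag{4}$$
The variables $d_j(V_t)$ are independent and satisfy $\mathbb Ed_j(V_t)^2\le(1+c_0/k)\,\mathbb Ed_j(V_t)$. Therefore
$$\sum_{j\in J}\mathbb E\xi_j^2\le2e^{c_0}ND.\tag{5}$$

**Lemma 2.** *Fix sign vectors $x_2,\dots,x_q$. The quantity $\langle\bar Y(i,\cdot),x_2\otimes\dots\otimes x_q\rangle$ depends only on $g_i$; call it $f(g_i)$. With probability at least $1-2ne^{-R/8}$,*
$$|y_i-f(g_i)|\le4e^{c_0/2}\sqrt D\ \text{ for all scored } i,\qquad D\le\hat D\le3(2c_0)^kD.$$

*Proof.* As in (5), the score of node $i$ in one fold has variance at most $2e^{c_0}D$. By (4), its bias is at most $\sqrt D$. Chebyshev's inequality shows that it lies in the stated range with probability at least $3/4$. The folds are independent, so the median fails with probability at most $e^{-R/8}$.

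The same argument applies to $N^{-1}\sum_{j\in J}\xi_j$. By (i), (4) and (5), its median is within $O(n^{-1/3}\sqrt D)$ of a number in $[(2c_0)^{-k}(D-1),\,D-1]$. Since $(2c_0)^k=n^{o(1)}$, the bounds on $\hat D$ follow. ∎

**Lemma 3.** *Suppose $\gamma\ge C$ and $\sqrt D\le\tau\le2\sqrt D$. With probability $1-n^{-\omega(1)}$, Step 1 of RGS returns vectors with*
$$\langle\Delta,x_1\otimes\dots\otimes x_q\rangle\ge c\gamma N\sqrt D.\tag{6}$$

*Proof.* The norm $\|\cdot\|_\pm$ is unchanged if we maximize over vectors with entries in $[-1,1]$. Testing against indicators of clusters gives
$$\|\Delta\|_\pm\ge(N/2c_0)^q\|\Delta\|_{\max}\ge c\gamma N\sqrt D.$$

Let $\tilde Y$ be the truncated and centred tensor, and fix sign vectors. Column $j$ contributes at most $2\xi_j\mathbf 1\{\xi_j\le\tau\}$ in absolute value to $\langle\tilde Y,x_1\otimes\dots\otimes x_q\rangle$. By (5), this sum has variance $O(ND)$, and truncation changes its mean by $O(ND/\tau)$. Bernstein's inequality, a union bound over the at most $2^{qN}$ choices of signs, and (4) give
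$$\|\tilde Y-\Delta\|_\pm\le C(N\sqrt D+N\tau+ND/\tau)\le CN\sqrt D$$
with probability at least $1-e^{-N}$. For large $\gamma$, any constant-factor maximizer for $\tilde Y$ therefore satisfies (6). ∎

**Lemma 4.** *Suppose $q\ge3$ and $\gamma^2\ge n^{q/2-1+\varepsilon}$. With probability $1-n^{-\omega(1)}$, the direction step of fast RGS returns vectors satisfying (6).*

*Proof.* In this proof, $\lesssim$ hides factors $n^{o(1)}$. Set to zero every column with more than $\log n/\sqrt{\log\log n}$ ones. A column has at least $\ell$ ones with probability at most $c_0^\ell/\ell!$, and a column with $\ell$ ones has $\xi_j\le2^\ell$. So this operation changes the data with probability $n^{-\omega(1)}$ and changes all means by $n^{-\omega(1)}$. Afterwards $\xi_j\lesssim1$.

At step $t$, condition on $x_1,\dots,x_{t-1}$. Let $\Delta_t$ be the contraction of $\Delta$ with these vectors, unfolded with rows indexed by $V_t$. Put
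$$u=q-t+1,\qquad w=DN^{1-u},\qquad\sigma_t=\gamma\sqrt{Nw}.$$
The entries of $\Delta_t$ depend only on labels, and $\|\Delta_t\|_F\le\sigma_t$. We prove by induction that $\|\Delta_t\|_F\ge c\sigma_t$. For $t=1$ this follows from (i).

Let $Y$ be the corresponding matrix from a fresh fold, and let $X=Y-\mathbb EY$. By (4), $\|\mathbb EY-\Delta_t\|_F=o(\sigma_t)$. For $t=1$, centring is multiplication by a projection and increases none of the norms below. For $t>1$, it replaces $x_1$ by a vector bounded by $2$. Apart from that projection, column $j$ contributes a sum of $\xi_j$ matrix units with coefficients bounded by $2$. Over the whole fold, the expected number of units at each position is at most $2w$.

For matrices $Z_1,\dots,Z_\ell$ we have $(\sum Z_i)(\sum Z_i)^T\preceq\ell\sum Z_iZ_i^T$. Using this to bound the variances in Lemma 7 gives, for each fixed matrix $B$,
$$\|XB^T\|_2\lesssim\sqrt w\big(\|B\|_F+\sqrt N\|B\|_2\big)+\max_v\|B_{*v}\|_2.\tag{7}$$
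Taking $B=I$ gives $\|X\|_2\lesssim\sqrt D$. Taking coordinate row vectors shows that every column of $X$ has norm $\lesssim\sigma_t/\gamma+1$.

Suppose $t\le q-2$. Write
$$YY'^T-(\mathbb EY)(\mathbb EY')^T=XY'^T+(\mathbb EY)X'^T,$$
where $X'=Y'-\mathbb EY'$. Apply (7) with $B=Y'$ and with $B=\mathbb EY$. Both have at most $N$ rows, so
$$\|YY'^T-(\mathbb EY)(\mathbb EY')^T\|_2\lesssim\frac{\sigma_t}{\gamma}(\sigma_t+\sqrt D)+\sigma_t+1=\sigma_t^2\Big(\frac1\gamma+\frac{N^{u/2-1}}{\gamma^2}+\frac1{\sigma_t}+\frac1{\sigma_t^2}\Big).$$
Since $D\ge\gamma^2$, we have $\sigma_t^2\ge\gamma^4N^{2-u}\ge n^{2\varepsilon}$. Every term in the last bracket is thus polynomially small, and
$$\|YY'^T-\Delta_t\Delta_t^T\|_2=o(\sigma_t^2).$$

The matrix $\Delta_t\Delta_t^T$ is constant on cluster blocks and has trace at least $c\sigma_t^2$. Hence $\|\Delta_t\Delta_t^T\|_\pm\ge cN\sigma_t^2$. So Alon–Naor returns $x_t,x'$ with $x_t^T\Delta_t\Delta_t^Tx'\ge cN\sigma_t^2$. As $\|\Delta_t^Tx'\|_2\le\sqrt N\sigma_t$, it follows that
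$$\|\Delta_{t+1}\|_F=\|\Delta_t^Tx_t\|_2\ge c\sqrt N\sigma_t=c\sigma_{t+1}.$$

At $t=q-1$ we have $\sigma_t=\gamma\sqrt D$. Then $\|Y-\Delta_t\|_2=o(\sigma_t)$ and $\|\Delta_t\|_\pm\ge cN\sigma_t$. The last call to Alon–Naor gives (6). ∎

For the lower bound, let
$$\mu^g(S)=\sum_j\prod_{i\in S}p_{g_ij}\prod_{i\notin S}(1-p_{g_ij})$$
be the expected number of columns whose support is exactly $S$.

**Lemma 5.** *Suppose $s\le1/4$ and $\Lambda_k(a,a')\le s^k\log n$ for all $k$. Let $g,g'$ differ only at node $i$, where they take the values $a,a'$. Put $e_k=C(2s)^kk!\,n^{1-k}\log n$. Then, for $|S|=k\geq1$,*
$$\Big(\sqrt{\mu^g(S)}-\sqrt{\mu^{g'}(S)}\Big)^2\le\begin{cases}e_k,&i\in S,\\(2c_0/n)\,e_{k+1},&i\notin S.\end{cases}$$

*Proof.* Let $i\in S$. Expanding the product gives
$$\mu^g(S)=\sum_{T\cap S=\emptyset}(-1)^{|T|}m(g_{S\cup T}).$$
If $|T|=\ell$, then $m(g_{S\cup T})\le(c_0/n)^\ell m(g_S)\le(c_0/n)^\ell e^{2c_0}\mu^g(S)$, and likewise for $g'$. Factor each difference $m(g_{S\cup T})-m(g'_{S\cup T})$ as a difference of square roots times their sum. Dividing by $\sqrt{\mu^g(S)}+\sqrt{\mu^{g'}(S)}$, which we may assume is positive, gives
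$$\Big|\sqrt{\mu^g(S)}-\sqrt{\mu^{g'}(S)}\Big|\le e^{c_0}\sum_{\ell\ge0}\frac{n^\ell}{\ell!}\Big(\frac{c_0}n\Big)^{\ell/2}\Big(\frac{s^{k+\ell}(k+\ell)!\log n}{n^{k+\ell-1}}\Big)^{1/2}.$$
Now use $(k+\ell)!\le2^{k+\ell}k!\,\ell!$. The remaining series $\sum_\ell(2c_0s)^{\ell/2}/\sqrt{\ell!}$ is bounded, which proves the first case.

Let $i\notin S$. The sum $\mu^g(S)+\mu^g(S\cup\{i\})$ does not depend on $g_i$. Also $\mu^g(S\cup\{i\})\le(2c_0/n)\mu^g(S)$, and likewise for $g'$. The second case therefore follows from the first. ∎

### B Main proofs

#### Proof of Theorem 1 and Theorem 3(a)

Apply Lemma 2 to every trial arising from every partition of $[K]$. The sign vectors use only training folds, so we may condition on them. There are at most $n^C$ trials. If the constant in $R$ is large, all conclusions of Lemma 2 hold together with probability at least $1-n^{-3}$.

On this event, the scores of one cluster lie in an interval of length $8e^{c_0/2}\sqrt D$. Since $\hat D\ge D$, no split cuts a cluster. It remains to show that a split is found whenever some group contains two clusters $a\neq a'$.

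Write $s=s(P)$. Choose $k\le k_*$ and $\mathbf b=(b_2,\dots,b_k)$ such that
$$\eta:=\Big(\sqrt{m(a,\mathbf b)}-\sqrt{m(a',\mathbf b)}\Big)^2\ge\frac{s^kk!\log n}{n^{k-1}}.$$
Take a frame with $a,a'\in G_1$ and $b_t\in G_t$. Since $k!\ge(k/e)^k$ and $R_0\le C\log n$,
$$N^{k-1}\eta/R_0\ge(cs)^k\ge1.$$
As $m^*\ge\eta$, this also gives $N^{k-1}m^*/R_0\ge D/2$. The oscillation in Lemma 1 satisfies $\Omega\ge\sqrt{m^*\eta}$.

Apply Lemma 1 with $\nu_t$ equal to the distribution of labels in $V_t$. Reorder the frame so that $I=[q]$, where $q\le r$. Subtracting averages from $\bar Y$ in all $q$ indices yields $R_0^{-1}\big(\prod_{t>q}|V_t|\big)m_I$. Each such subtraction at most doubles the maximum norm. Hence
$$\gamma\ge\frac{c^kN^{k-1}\Omega}{R_0\sqrt D}\ge(cs)^{k/2}.\tag{8}$$

For $s\ge C$, Lemma 3 now gives (6). An admissible $\tau$ is among those tried, because $D\le1+CM/n$. For fast RGS with $q\ge3$, the hypothesis of Theorem 3(a) and $q\le\min(k,r)$ give
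$$\gamma^2\ge(cs)^q\ge n^{q/2-1+\varepsilon}.$$
So (6) follows from Lemma 4. Only one such frame is needed for each partition and reference batch.

The left side of (6) is at most $N(\max f-\min f)$. Thus two consecutive values of $f$ differ by at least $c\gamma\sqrt D/K$. By (8) and $\hat D\le3(2c_0)^kD$, this exceeds $16e^{c_0/2}\hat D^{1/2}$ when $s$ is large. The scores then have the required gap.

Each run therefore makes $K-1$ correct splits and clusters its two batches exactly. Every pair of nodes is retained by some run. Finally, $s(P)$ is invariant under column permutations. ∎

#### Proof of Theorem 2

Let $a,a'$ attain the minimum in (1), and assume $s=s(P)\le1/4$. Fix a set $U$ of $h=\lfloor n^{1/5}\rfloor$ nodes. Give the other nodes known labels, with nearly equal cluster sizes. Draw the labels in $U$ independently and uniformly from $\{a,a'\}$, and permute the columns uniformly. It suffices to show that $g_U$ can be guessed only with probability $o(1)$.

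For two vectors of independent Poisson variables with means $\lambda,\lambda'$, put $H=\sum(\sqrt\lambda-\sqrt{\lambda'})^2$. Their Hellinger affinity is $e^{-H/2}$. So their total variation distance is at most $\sqrt H$, and every test between them has average error at least $e^{-H}/4$.

*First step: reduction to Poisson counts.* For each original column $j$, reveal the vector $\mathbf k_j$ that counts its ones outside $U$ in each cluster. The law of these vectors does not depend on $g_U$. For $\emptyset\ne T\subseteq U$, let $Z_{\mathbf k,T}$ count the columns with $\mathbf k_j=\mathbf k$ whose support meets $U$ in $T$.

Given $\mathbf k_j$, the support outside $U$ is uniform among sets with these counts. Hence, given $(\mathbf k_j)$ and $Z$, the law of the permuted matrix does not depend on $g_U$. We may therefore suppose that we observe only $(\mathbf k_j)$ and $Z$.

With probability $1-o(1)$, no column has more than $\log n$ ones, so only $O(\log^Kn)$ values of $\mathbf k$ occur. For each value, apply Lemma 8 with
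$$\theta\le\sum_{T\neq\emptyset}(c_0/n)^{|T|}=O(h/n).$$
At total variation cost $o(1)$, this makes the $Z_{\mathbf k,T}$ conditionally independent Poisson variables with the same conditional means $\lambda_{\mathbf k,T}$.

Each $\lambda=\lambda_{\mathbf k,T}$ is a sum of independent nonnegative terms bounded by $(c_0/n)^{|T|}$. Therefore
$$\mathbb E\big(\sqrt\lambda-\sqrt{\mathbb E\lambda}\big)^2\le\min\big\{(c_0/n)^{|T|},\,2\mathbb E\lambda\big\}.$$
Use the first bound when the entries of $\mathbf k$ sum to at most $\log n$, and the second otherwise. The sum over $\mathbf k,T$ is $o(1)$. So we may replace each $\lambda$ by $\mathbb E\lambda$, after which $(\mathbf k_j)$ carries no information.

The resulting counts are sums of independent variables $Z_S\sim\mathrm{Poisson}(\mu^g(S))$ over sets $S$ meeting $U$. Revealing all these $Z_S$ can only help the estimator.

*Second step: decoupling the nodes of $U$.* Define $\tilde\mu^g(S)$ by evaluating $\mu(S)$ after resetting labels as follows. If $S\cap U=\{i\}$, reset every label in $U\setminus\{i\}$ to $a$. If $|S\cap U|\ge2$, reset every label in $U$ to $a$.

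At most $h$ labels change. Lemma 5 and the triangle inequality give
$$\sum_S\Big(\sqrt{\mu^g(S)}-\sqrt{\tilde\mu^g(S)}\Big)^2\le h^2\sum_{k\ge1}\frac{n^k}{k!}\frac{2c_0}ne_{k+1}+h^2\sum_{k\ge2}\frac{h^2n^{k-2}}{(k-2)!}e_k\le\frac{Ch^4\log n}n=o(1).$$
So we may use the means $\tilde\mu^g$. The experiment is now a product of $h$ independent binary tests, together with counts that do not depend on $g_U$.

*Third step: each test is unreliable.* By Lemma 5, the test for one node has
$$H\le\sum_{k\ge1}\frac{n^{k-1}}{(k-1)!}e_k\le Cs\log n.$$
The probability of guessing all of $g_U$ is thus at most $(1-n^{-Cs}/4)^h+o(1)$. This tends to zero if $Cs\le1/10$. ∎

#### Proof of Theorem 3(b)

We may assume that $\varepsilon$ is small. In this proof $N=n/K$.

*First step: the instance.* Name $2r$ of the clusters $(t,e)$, with $t\in[r]$ and $e=\pm1$. The two clusters with the same $t$ form block $t$. If $K$ is odd, the remaining cluster sends no edges.

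Put $\alpha=n^{-r-1}$ and $\beta=2^{-1/r}$. Choose a multiple $M_1$ of $2^{r-1}$ such that
$$\lambda:=M_1(2N\alpha)^r=(1/2+o(1))N^{r/2-\varepsilon},$$
and let $M_2=M_1^2n^{r+1}$. There are two kinds of columns.

- There are $M_1$ *signal columns*, with $p_{(t,e),j}=\alpha(1+\beta b_{jt}e)$. The vectors $b_j$ run equally often through $\{b\in\{\pm1\}^r:\prod_tb_t=1\}$.
- For each $t$, there are $M_2$ *mask columns* of type $t$. They have probability $0$ on block $t$ and $1/n$ on the other blocks.

Pad with zero columns so that $n$ divides $M$. Assumption 1 holds for large $c_0$.

Mask columns contribute nothing to a word that meets every block. Hence
$$m\big((1,e_1),\dots,(r,e_r)\big)=M_1\alpha^r\big(1+\tfrac12e_1\cdots e_r\big).\tag{9}$$
Let $a$ lie in block $t$, and let $\mathbf b$ contain one cluster from each other block. If $a'$ is the other cluster of block $t$, then $m(a,\mathbf b)$ and $m(a',\mathbf b)$ differ by a factor of $3$. If $a'$ lies in another block, then $m(a',\mathbf b)\ge M_2n^{-r}$, which is much larger than (9). If $a'$ is the extra cluster, then $m(a',\mathbf b)=0$. In all cases $\Lambda_r(a,a')\ge c\lambda/n$. Thus $s(P_n)\ge n^{1/2-1/r-\varepsilon}$.

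*Second step: only XOR clauses remain visible.* Give each cluster $N$ nodes. Call a support a *transversal* if it consists of one node from each block. Some signal column has more than $r$ ones with probability at most $M_1(2n\alpha)^{r+1}=o(1)$. Outside this event, every signal support that is not a transversal misses some block $t$.

A mask column of type $t$ has any given such support $S$, including $S=\emptyset$, with probability $\pi_S\ge n^{-r}/4$. Consider the multiset of $M_2$ mask supports with one copy of $S$ added. Its likelihood ratio against $M_2+1$ mask supports is $Z_S/((M_2+1)\pi_S)$, where $Z_S$ is the multiplicity of $S$. The two laws are therefore within $\sqrt{n^r/M_2}$ in total variation.

Condition on the signal columns, and replace their non-transversal supports by empty ones, one at a time. The law of the multiset of all supports changes by at most $2M_1\sqrt{n^r/M_2}=o(1)$.

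By Lemma 8, the counts of transversal supports are within $o(1)$ of independent Poisson variables. Their means equal (9) up to a factor $1+O(n\alpha)$. Removing this factor costs $O(\lambda n\alpha)=o(1)$ in total variation.

*Third step: the reduction.* Given an XOR instance with hidden assignment $x$, create nodes $(v,+1)$ and $(v,-1)$ for each variable $v$ of block $t$. The hidden label of $(v,z)$ is $(t,zx_v)$. Add $N$ silent nodes if $K$ is odd.

Use a $\mathrm{Poisson}(\lambda)$ number of clauses; enough are available with probability $1-o(1)$. For a clause $(v_1,\dots,v_r;y)$, draw uniform signs $z_t$ with product $y$, and create the support $\{(v_t,z_t):t\in[r]\}$. Each transversal then has probability
$$(2N)^{-r}\Big(1+\tfrac12\prod_tz_tx_{v_t}\Big).$$
So the counts are independent Poisson variables with means (9).

Generate the mask columns, which requires only the known blocks. Pad with empty columns and permute uniformly. By the second step, the result is within $o(1)$ of a sample from a random column permutation of $P_n$. The construction takes polynomial time. Exact clustering reveals each block of $x$ up to sign, so success probability $1/2$ would contradict Assumption 2. ∎

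#### Proof of Lemma 1

Assume $\Omega>0$. Expanding each factor gives $m=\sum_Im_I$, where $m_\emptyset$ is constant. So some nonempty $I$ has $\|m_I\|_{\max}\ge2^{-k-1}\Omega$. For each $t\in I$ we have $|G_t|\ge2$, since otherwise $m_I=0$. If the blocks $G_t$ with $t\in I$ are distinct, then $|I|\le\lfloor K/2\rfloor$ and we are done.

Otherwise $G_t=G_u=G$ for two indices $t\neq u$ in $I$. Bound each of their two factors by $\max_{a,a'\in G}|p_{aj}-p_{a'j}|$. Bound each other centred factor using $|p_{aj}-\bar p_{vj}|\le2c_0\bar p_{vj}$. This gives
$$\|m_I\|_{\max}\le(2c_0)^k\sum_{a,a'\in G}\ \sum_j(p_{aj}-p_{a'j})^2\prod_{v\ne t,u}\bar p_{vj}.$$
With $F=m_{\{t,u\}}$, the inner sum equals $F(a,a)-F(a,a')-F(a',a)+F(a',a')$. Hence $\|m_I\|_{\max}\le4K^2(2c_0)^k\|F\|_{\max}$, and the set $\{t,u\}$ has the required property. ∎

### C Auxiliary lemmas

**Lemma 6 (Alon and Naor, 2006).** *There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm that, given a rational matrix $B$, finds sign vectors with $x^TBy\ge c\|B\|_\pm$.*

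**Lemma 7 (Tropp, 2012, Theorem 1.6).** *Let $X_j$ be independent, mean-zero $d_1\times d_2$ matrices with $\|X_j\|_2\le b$. Let $v$ be the larger of $\|\sum\mathbb EX_jX_j^T\|_2$ and $\|\sum\mathbb EX_j^TX_j\|_2$. Then*
$$\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|_2\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

The last lemma is a Poisson approximation of the kind in Roos (1999). We prove it by the Charlier–Parseval method of Zacharovas and Hwang (2010).

**Lemma 8.** *Independently for each $j$, place one ball in cell $T$ with probability $\pi_{jT}$, and otherwise place no ball. Suppose $\theta=\sum_T\max_j\pi_{jT}\le1/2$. Then the vector $Z$ of cell counts is within $\sqrt\theta$, in total variation, of independent Poisson variables with means $\lambda_T=\sum_j\pi_{jT}$.*

*Proof.* Discard cells with $\lambda_T=0$. Define the Charlier polynomials by
$$\prod_T(1+z_T)^{x_T}e^{-\lambda_Tz_T}=\sum_\kappa C_\kappa(x)z^\kappa.$$
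They form an orthogonal basis for the Poisson law, with squared norms $\lambda^\kappa/\kappa!$. Moreover,
$$F(z):=\sum_\kappa\mathbb EC_\kappa(Z)\,z^\kappa=\prod_j(1+\langle\pi_j,z\rangle)e^{-\langle\pi_j,z\rangle}.$$
Let $\zeta_T$ be independent circular complex Gaussians with $\mathbb E|\zeta_T|^2=1/\lambda_T$. Parseval's identity and the inequality $|(1+w)e^{-w}|^2\le e^{|w|^2}$ show that the chi-square divergence satisfies
$$1+\chi^2=\mathbb E|F(\zeta)|^2\le\mathbb E\exp\sum_j|\langle\pi_j,\zeta\rangle|^2\le\frac1{1-\theta}.$$
The last step holds because the exponent is a positive semidefinite form in standard complex Gaussians with trace $\sum_{j,T}\pi_{jT}^2/\lambda_T\le\theta$. The total variation distance is at most $\sqrt{\chi^2}/2\le\sqrt\theta$. ∎

## References

Abbe, E., E. Boix-Adserà and T. Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.

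Acharya, J., H. Das, A. Jafarpour, A. Orlitsky, S. Pan and A. T. Suresh (2012). Competitive classification and closeness testing. *COLT*.

Alon, N. and A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing* 35.

Batu, T., L. Fortnow, R. Rubinfeld, W. D. Smith and P. White (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60.

Braun, G. and H. Tyagi (2022). Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv preprint.

Dumitriu, I. and H. Wang (2023). Optimal and exact recovery on the general nonuniform hypergraph stochastic block model. arXiv preprint.

Feldman, V., W. Perkins and S. Vempala (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. *NeurIPS*.

Feldman, V., W. Perkins and S. Vempala (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing* 47.

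Florescu, L. and W. Perkins (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Kothari, P. K., R. Mori, R. O'Donnell and D. Witmer (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

Kumar, G., Y. Pote and J. Scarlett (2025). A distribution testing approach to clustering distributions. arXiv preprint.

Kunisky, D. (2024). Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.

Lei, J. and K. Z. Lin (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* 118.

Lei, J., A. R. Zhang and Z. Zhu (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics* 52.

Montanari, A. and N. Sun (2018). Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics* 71.

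Ndaoud, M., S. Sigalla and A. B. Tsybakov (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Transactions on Information Theory* 68.

Rohe, K., T. Qin and B. Yu (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *Proceedings of the National Academy of Sciences* 113.

Roos, B. (1999). On the rate of multivariate Poisson convergence. *Journal of Multivariate Analysis* 69.

Su, W., X. Guo, X. Chang and Y. Yang (2023). Spectral co-clustering in multi-layer directed networks. arXiv:2307.10572.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* 40.

Zacharovas, V. and H.-K. Hwang (2010). A Charlier–Parseval approach to Poisson approximation and its applications. *Lithuanian Mathematical Journal* 50.
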